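\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{mechanism}{Mechanism}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Social Information Sharing Under Small Travel Costs: A Corrected Mechanism with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crowdsourcing platforms pool the point-of-interest (PoI) information that their users gather while traveling. Li and Duan model this as a non-atomic routing game with $k$ paths, $m$ preference types, and travel costs that are negligible relative to the value of information. They state that their side-payment mechanism is individually rational (IR), incentive compatible (IC), and budget balanced (BB), runs in $O(k\log k)$ time, and has a price of anarchy (PoA) of at least $\frac12$. We show that the PoA bound is false for their payment rule, and we give a short, self-contained proof of all these guarantees for a simpler rule. The proof covers every nonnegative, nondecreasing, concave information function $U$ and all preferences, provided that no travel cost exceeds $U(1)/(4k)$. Their small-cost assumption implies this condition, and its order in $k$ is best possible for path-based payments. The new rule evaluates $U$ at $O(k)$ points, and no path-based rule that ignores $U$ has a constant PoA. Their PoA of $\frac14$ for information restriction also fails in the worst case, for every choice of access fractions. We obtain $\frac12$ for information restriction when each cheapest path is valued by some type and costs lie below a preference-dependent threshold.
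\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{location-based} service benefits when its users travel along many different routes, because users on the same route report overlapping point-of-interest (PoI) information. A single user, however, adds almost nothing to the shared pool, so she takes a cheapest route. A platform that wants diverse information must therefore provide incentives.

Li and Duan \cite{LD} study this problem on $k$ parallel paths, with $m$ types of users who value the paths' information differently. They ask for mechanisms that satisfy individual rationality (IR), incentive compatibility (IC), and budget balance (BB), and that have a constant price of anarchy (PoA). Their strongest guarantee, which we treat as the main theorem, is \cite[Theorem~IV.6]{LD}: Adaptive Side-Payment (ASP) has the three properties and $PoA\ge\frac12$, in $O(k\log k)$ time. The argument uses two tiers of payments, two thresholds, a two-case lemma, and an appeal to a separate two-path analysis. Their other theorem, \cite[Theorem~III.6]{LD}, states $PoA=\frac14$ for Adaptive Information Restriction (AIR), which is built from nested two-path games.

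The closest earlier work is by Li, Courcoubetis, and Duan \cite{LCD}, who study side-payments and content restriction when users differ by a scalar valuation. They implement any prescribed two-path flow by budget-balanced payments \cite[Proposition~3]{LCD}, and they extend their design to more paths. Jalota and Tsao \cite{JT} likewise implement prescribed allocations by budget-balanced cross-subsidies in a transit model. The plan of first choosing a flow and then implementing it is thus not ours. Neither are our tools for choosing the flow, namely greedy marginal allocation \cite{Fox} and rounding to equal-sized bundles (as in \cite{DN}). What we add is that reserving one bundle for each path controls the rounding loss and, at the same time, gives IR for every preference type.

\textit{Table~\ref{tab} collects our results.}

\begin{table}[t]
\caption{Results for $N=4k$. Here $\eps$ is the largest travel cost divided by $U(1)$, and $\sigma$ is defined in (\ref{sigma})}
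\label{tab}
\centering
\begin{tabular}{c|c|c}
\hline
 & Information restriction & Side-payment\\
\hline\hline
Assumption & $\sigma>0$, $\eps\le\sigma^2/(128k^3)$ & $\eps\le 1/(4k)$\\
\hline
Efficiency & $PoA\ge 1/2$ & $PoA\ge 1/2$\\
\hline
Complexity & $O(k\log k)$ & $O(k\log k)$\\
\hline
Property & IR, IC, BB & IR, IC, BB\\
\hline
Location & Theorem~\ref{thm:air} & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

First, neither theorem of \cite{LD} is true for the rule that it names (Proposition~\ref{prop:air} and Example~\ref{ex:asp}). We therefore keep the model and replace the rules.

Our main result, Theorem~\ref{thm:main}, proves every guarantee stated for ASP, under the small-cost assumption of \cite{LD}, for a one-line payment rule. We cut the population into $4k$ equal bundles, put one on each path, and place the rest greedily. The payments cancel the cost differences and favor the paths that fall short of this target, so the target is the only equilibrium flow. The whole proof consists of Lemma~\ref{lem:target} and Section~\ref{sec:general}, and it uses no outside result. We know of no other proof of these guarantees in this model.

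For information restriction, no positive guarantee holds for all preferences. We prove $PoA\ge\frac12$ when each cheapest path is valued by some type and costs are small in terms of the preferences. Neither condition can be dropped.

Section~\ref{sec:model} gives the model and the target flow. Sections~\ref{sec:air} and~\ref{sec:asp} treat the non-monetary and monetary mechanisms, and can be read independently. Section~\ref{sec:limits} gives the counterexample to ASP and two limits on side-payments, and Section~\ref{sec:end} concludes.

\section{The Model and Preliminaries}\label{sec:model}
We use the model of \cite{LD}. A unit mass of non-atomic users chooses among parallel paths $P_1,\dots,P_k$, where $k\ge2$. Path $P_j$ has travel cost $c_j$, with $\min_jc_j=0$ and $c_{\max}\triangleq\max_jc_j$. A mass $t$ on one path collects an amount $U(t)$ of information. The function $U:[0,1]\to[0,\infty)$ is nondecreasing and concave, with $U(1)>0$. Concavity and $U(0)\ge0$ give
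\begin{equation}\label{scale}
U(st)\ge sU(t)\qquad\text{for all }s,t\in[0,1].
\end{equation}

Type $i\in\{1,\dots,m\}$ has mass $\eta_i>0$ and preference weights $w_{ij}\ge0$, where $\sum_i\eta_i=1$ and $\sum_jw_{ij}=1$. A \emph{flow} is a vector $x\ge0$ with $\sum_jx_j=1$. Without a mechanism, a type-$i$ user on $P_j$ has payoff $\cU_i(x)-c_j$, where
\[
\cU_i(x)\triangleq\sum_jw_{ij}U(x_j).
\]
The \emph{social utility weights} $a_j\triangleq\sum_i\eta_iw_{ij}$ sum to one. The total utility and the social welfare are
\[
F(x)\triangleq\sum_ja_jU(x_j),\qquad SW(x)\triangleq F(x)-\sum_jc_jx_j.
\]
The same formula defines $F$ on all of $[0,1]^k$. Let $F^*$ and $SW^*$ be the suprema of $F$ and $SW$ over flows.

Put $\eps\triangleq c_{\max}/U(1)$. The standing assumption of \cite{LD} is that $\eps\to0$. We use explicit upper bounds on $\eps$ instead, which hold in that limit for a given network and population. By (\ref{scale}), the uniform flow gives $F^*\ge U(1/k)\ge U(1)/k$. Hence
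\begin{equation}\label{cost}
SW^*\le F^*\qquad\text{and}\qquad c_{\max}\le k\eps F^*.
\end{equation}

As in \cite{LD}, mechanisms are \emph{path-based}: the treatment of a user depends on her path and on the flow, but not on her type. A \emph{side-payment} rule adds a transfer $p_j(x)$ to the payoff on $P_j$. An \emph{information restriction} rule changes that payoff to $\gamma_j(x)\cU_i(x)-c_j$, with access fractions $\gamma_j(x)\in[0,1]$.

\begin{definition}[Equilibrium flow and PoA]
Let $x_{ij}\ge0$ be the mass of type $i$ on $P_j$, so that $\sum_jx_{ij}=\eta_i$ and $x_j=\sum_ix_{ij}$. This is an \emph{equilibrium}, with flow $x$, if $x_{ij}>0$ only when $P_j$ maximizes the payoff of type $i$ at $x$. Its \emph{welfare} is the total payoff of the users, including any loss from restricted access. The \emph{PoA} of an instance is the infimum of the equilibrium welfare divided by $SW^*$.
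\end{definition}

\begin{definition}[Desirable properties]\label{def:prop}
A mechanism satisfies
\begin{itemize}
\item \textbf{IR} if every user's equilibrium payoff is nonnegative;
\item \textbf{IC} if it has an equilibrium, and in equilibrium no user gains by acting as if she had other preferences;
\item \textbf{BB} if the transfers, summed over the users, are zero.
\end{itemize}
\end{definition}
IC is stated informally in \cite{LD}, and we read it as in \cite{LCD}. A path-based mechanism asks for no reports, so a user can imitate another type only by changing her path. Such a mechanism therefore satisfies IC whenever it has an equilibrium.

Running times count arithmetic operations and evaluations of $U$. As in \cite{LD}, they exclude the $O(mk)$ work of reading the preferences and forming the weights $a_j$.

Both of our mechanisms aim at the \emph{target flow} $y$ of Algorithm~\ref{alg}. Throughout, $N\ge4k$ is an integer, and $N=4k$ suffices for the results in Table~\ref{tab}. The gain from adding a bundle of mass $1/N$ to $n$ bundles on $P_j$ is
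\[
g_j(n)\triangleq a_j\Bigl[U\Bigl(\frac{n+1}{N}\Bigr)-U\Bigl(\frac nN\Bigr)\Bigr],\qquad 1\le n<N.
\]

\begin{algorithm}[t]
\caption{Target flow}\label{alg}
\KwIn{$a_1,\dots,a_k$, $U$, and $N$.}
Set $n_j\leftarrow1$ for every path $P_j$.\\
Repeat $N-k$ times: pick $j$ with the largest $g_j(n_j)$, and set $n_j\leftarrow n_j+1$.\\
\KwOut{$y=(n_1/N,\dots,n_k/N)$.}
\end{algorithm}

\begin{lemma}\label{lem:target}
Algorithm~\ref{alg} runs in $O(N\log k)$ time. It returns a flow $y$ with $y_j\ge1/N$ for all $j$ and $F(y)\ge(1-k/N)F^*$.
\end{lemma}
\begin{proof}
A heap of the $k$ current gains gives the running time. Clearly $y$ is a flow with $y_j\ge1/N$. Each sequence $g_j(1),g_j(2),\dots$ is nonnegative and nonincreasing, so the algorithm collects the $N-k$ largest of all the gains.

Given any flow $x$, put $z_j=(1+\lfloor(N-k)x_j\rfloor)/N$. Passing from $(1/N,\dots,1/N)$ to $z$ collects at most $N-k$ gains, so $F(y)\ge F(z)$. Since $z_j\ge(1-k/N)x_j$, monotonicity and (\ref{scale}) give $F(z)\ge(1-k/N)F(x)$.
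\end{proof}

\section{Non-Monetary Mechanism: Load-Based Information Restriction}\label{sec:air}
\subsection{Warm-up: An Obstacle to Every Fraction Design}
Withholding information cannot move a user when the pool contains almost nothing that she values.

\begin{proposition}\label{prop:air}
Suppose that $U(0)=0$, that $c_h=0$, and that $w_{ih}U(1)\le c_j$ for all $i$ and all $j\ne h$. Under any access fractions, routing everyone on $P_h$ is an equilibrium with welfare at most $a_hU(1)$.
\end{proposition}
\begin{proof}
At this flow $\cU_i=w_{ih}U(1)$. Staying pays an amount in $[0,w_{ih}U(1)]$. Moving to $P_j$ pays at most $w_{ih}U(1)-c_j\le0$.
\end{proof}

For example, take two paths with costs $(\eps,0)$, where $0<\eps<\frac12$, and let $U(t)=t$. A single type with weights $(1,0)$, a case expressly allowed in \cite{LD}, gives $PoA=0$. So \cite[Theorem~III.6]{LD} is false, and no other fractions can repair it. The positive weights $(1-\eps,\eps)$ give $PoA\le\eps/(1-2\eps)$, so any sufficient bound on $\eps$ must depend on the preferences. We measure this dependence by
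\begin{equation}\label{sigma}
\sigma\triangleq\min_{h:\,c_h=0}\ \max_i\ \eta_iw_{ih}\in[0,1].
\end{equation}
If $\sigma=0$ and $U(0)=0$, Proposition~\ref{prop:air} always yields an equilibrium of zero welfare.

\subsection{General Case: Multi-path Routing Games}
\begin{mechanism}[\textbf{Load-Based Restriction}]\label{m:air}
Compute $y$ by Algorithm~\ref{alg}. At flow $x$, call $\ell_j\triangleq x_j/y_j\in[0,N]$ the \emph{load} of $P_j$, and let $\ell\triangleq\min_j\ell_j$. Give the users on $P_j$ the access fraction
\[
\gamma_j(x)=1-(\ell_j-\ell)/N.
\]
\end{mechanism}

\begin{theorem}\label{thm:air}
Suppose that $\sigma>0$ and $\eps\le\sigma^2/(2N^3)$. Then Mechanism~\ref{m:air} satisfies IR, IC, and BB, runs in $O(N\log k)$ time, and has $PoA\ge1-2k/N\ge\frac12$.
\end{theorem}
\begin{proof}
\textbf{Time complexity}: After Algorithm~\ref{alg}, the fractions take $O(k)$ time.

\textbf{PoA efficiency}: Fix an equilibrium with flow $x$. Since $\sum_jy_j\ell_j=1$, we have $\ell\le1\le\max_j\ell_j$. A least loaded path offers full access, so each type-$i$ user earns at least $\cU_i(x)-c_{\max}$. This has two consequences. First, by $x\ge\ell y$ and (\ref{scale}), the welfare is at least $\ell F(y)-c_{\max}$. Second,
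\begin{equation}\label{gap}
(\ell_j-\ell)\,\cU_i(x)\le N\eps U(1)\qquad\text{whenever }x_{ij}>0.
\end{equation}

Let $P_h$ be a most loaded path. It has $x_h\ge1/N$ and the smallest access fraction. Thus $c_h=0$, or its users would move to a zero-cost path. By (\ref{sigma}), some type $i$ has $\eta_i\ge\sigma$ and $w_{ih}\ge\sigma$, so $\cU_i(x)\ge\sigma U(1)/N$. By averaging, some path has $x_{ij}\ge\eta_iy_j$, and hence $\ell_j\ge\sigma$. Now (\ref{gap}) gives
\[
\ell\ge\sigma-N^2\eps/\sigma\ge\sigma/2.
\]
Every path therefore carries at least $\sigma/(2N)$, and every type has utility at least $\sigma U(1)/(2N)$. Applying (\ref{gap}) to a type on $P_h$ gives $1-\ell\le2N^2\eps/\sigma\le1/N$. By Lemma~\ref{lem:target} and (\ref{cost}), the welfare is at least
\[
\Bigl[\Bigl(1-\frac1N\Bigr)\Bigl(1-\frac kN\Bigr)-k\eps\Bigr]F^*\ge\Bigl(1-\frac{2k}N\Bigr)SW^*,
\]
where we used $k\eps\le1/N$ and $k\ge2$.

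\textbf{Desirable properties}: No money is used, so BB holds. A zero-cost path always pays at least zero, so IR holds. For IC we need an equilibrium. One exists in any non-atomic game with finitely many types and strategies whose payoffs are continuous in the masses $x_{ij}$ \cite[Ch.~2]{San}. Our $U$ can be discontinuous only at $0$. In that case, replace $U(0)$ by its right limit, which does not change $y$. An equilibrium of the modified game uses every path, as shown above, so it is also an equilibrium of the original game.
\end{proof}

\section{Monetary Mechanism: Target-Based Side-Payment}\label{sec:asp}
\subsection{Warm-up: Two-path Routing Game}
Let $k=2$. Suppose that the platform refunds each user's travel cost and adds a bonus of $y_j-x_j$ on $P_j$. For every type, the advantage of $P_1$ over $P_2$ is then $2(y_1-x_1)$. Thus $y$ is the only equilibrium flow. The platform can recover its outlay through an equal fee on all users, which affects nobody's choice. The same design works for any number of paths.

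\subsection{General Case: Multi-path Network}\label{sec:general}
\begin{mechanism}[\textbf{Target-Based Side-Payment}]\label{m:asp}
Compute $y$ by Algorithm~\ref{alg}. At flow $x$, let $r_j(x)\triangleq c_j+y_j-x_j$ and $\bar r(x)\triangleq\sum_lx_lr_l(x)$. Each user on $P_j$ receives
\[
p_j(x)=r_j(x)-\bar r(x),
\]
where a negative amount is a charge.
\end{mechanism}

\begin{theorem}[Main theorem]\label{thm:main}
Consider any routing game with $k$ paths, $m$ types, and $\eps\le1/N$. Mechanism~\ref{m:asp} has $y$ as its unique equilibrium flow, satisfies IR, IC, and BB, runs in $O(N\log k)$ time, and has $PoA\ge1-2k/N$. In particular, if $c_{\max}\le U(1)/(4k)$, then $N=4k$ gives $PoA\ge\frac12$ in $O(k\log k)$ time.
\end{theorem}
\begin{proof}
\textbf{Time complexity}: After Algorithm~\ref{alg}, the payments take $O(k)$ time.

\textbf{Equilibrium}: A type-$i$ user on $P_j$ earns
\[
\cU_i(x)-\bar r(x)+(y_j-x_j),
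\]
and only the last term depends on her path. At $x=y$ all paths tie, so $y$ is an equilibrium flow. If $x\ne y$, then $x_j>y_j$ and $x_l<y_l$ for some $j$ and $l$. Path $P_j$ then has users, and they gain by moving to $P_l$.

\textbf{Desirable properties}: IC holds because the rule is path-based and has an equilibrium. BB holds because $\sum_jx_jp_j(x)=0$ at every flow. For IR, note that $\bar r(y)=\sum_jc_jy_j\le c_{\max}$, while $y_j\ge1/N$ and (\ref{scale}) give
\[
\cU_i(y)\ge U(1/N)\ge U(1)/N\ge c_{\max}.
\]

\textbf{PoA efficiency}: The transfers cancel, so the welfare is $SW(y)\ge F(y)-c_{\max}$. By Lemma~\ref{lem:target} and (\ref{cost}),
\[
SW(y)\ge\Bigl(1-\frac kN-k\eps\Bigr)F^*\ge\Bigl(1-\frac{2k}N\Bigr)SW^*.\qedhere
\]
\end{proof}

The constant $\frac12$ plays no special role. For any fixed integer $q\ge4$, the choice $N=qk$ gives $PoA\ge1-2/q$ in $O(k\log k)$ time once $\eps\le1/(qk)$. In the regime $\eps\to0$ of \cite{LD}, every constant below one is therefore attainable.

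\section{A Counterexample and Limits of Side-Payments}\label{sec:limits}
Nothing in this section is used in the proofs above. We first show why the payment rule of \cite{LD} had to be replaced.

Suppose that the weights $a_j$ and the costs $c_j$ both strictly decrease in $j$, and that $c_1+c_3=2c_2$. The first tier of ASP then makes no payments, and the thresholds of \cite[Theorem~IV.6]{LD} are $\theta^*=(c_1+c_2)/2$ and $\tau^*=0$. The second tier charges $c_2-c_j$ on each $P_j$ with $j\ge2$, and it divides the revenue among the users on $P_1$.

\begin{example}\label{ex:asp}
Let $k\ge9$, $U(t)=\sqrt t$, and $c_j=(k-j)\delta$ with $\delta>0$. Take strictly decreasing weights $a_j$ close to $1/k$. At the flow with $x_1=x_3=\frac12$, each user on $P_3$ pays $\delta$ and each user on $P_1$ receives $\delta$. Every path has net cost $c_2$, so this is an equilibrium of ASP. Comparing it with the uniform flow gives, for small $\delta$,
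\[
PoA\le\frac{(a_1+a_3)/\sqrt2}{1/\sqrt k-k\delta}.
\]
As $\delta\to0$ and the weights approach $1/k$, this bound tends to $\sqrt{2/k}<\frac12$.
\end{example}

The proof in \cite{LD} bounds the optimum using $kU(1/k)\le U(1)$. By (\ref{scale}), concavity gives the opposite inequality.

Mechanism~\ref{m:asp} evaluates $U$, which is public in the model, whereas ASP with the above thresholds does not. We next show that some use of $U$ is unavoidable. Testing one allocation against many concave objectives is in the spirit of Goel and Meyerson \cite{GM}.

\begin{proposition}
Let $k=4^L$ with $L\ge1$, fix any costs, and let $a_j=j^{-1/2}/Z$, where $Z$ normalizes the sum to one. Consider a path-based BB payment rule that does not depend on $U$ and has an equilibrium. Its worst-case PoA over strictly increasing concave $U$ is $O(1/\sqrt{\log k})$, even as $\eps\to0$.
\end{proposition}
\begin{proof}
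Users compare only the net costs $c_j-p_j(x)$, so a single flow $x$ is an equilibrium for every $U$. For $t\in\{1,4,\dots,4^L\}$, let $U_t(s)=\min\{s,1/t\}$. With $U=U_t$, the uniform flow on the first $t$ paths gives $F^*\ge t^{-1/2}/Z$. Hence
\[
\frac{F(x)}{F^*}\le R_t\triangleq\sum_j\frac{\min\{x_j\sqrt t,\,1/\sqrt t\}}{\sqrt j}.
\]
For fixed $j$, split the values of $t$ according to whether $tx_j\le1$. The numerators form two geometric series, each with sum at most $2\sqrt{x_j}$. By the Cauchy--Schwarz inequality,
\[
\sum_tR_t\le4\sum_j\sqrt{x_j/j}\le4\sqrt{1+\ln k}.
\]
So some $t$ has $R_t\le4\sqrt{1+\ln k}/(L+1)$. Now take $U(s)=MU_t(s)+s$ and let $M\to\infty$. Then $\eps\to0$, and $SW(x)/SW^*$ tends to a limit that is at most $R_t$.
\end{proof}

Finally, the cost threshold $1/(4k)$ has the right order in $k$.

\begin{proposition}
Let $k\ge4$ and $1/(k-2)<\eps<1$. There is an instance with these parameters on which every path-based payment rule satisfying IR, IC, and BB has $PoA<\frac12$.
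\end{proposition}
\begin{proof}
Let $U(t)=t$, $c_1=\dots=c_{k-1}=\eps$, and $c_k=0$. For $1\le i\le k-1$, type $i$ values only $P_i$. Type $1$ has mass $1-\delta$, and the other types share the mass $\delta>0$ equally.

In equilibrium all users bear the same net cost, which by BB equals $\sum_jc_jx_j\ge\eps x_1$. IR then forces $x_i\ge\eps x_1$ for $2\le i\le k-1$. Therefore
\[
x_1\le\frac{1}{1+(k-2)\eps}<\frac12.
\]
The welfare is at most $(1-\eps)x_1+\delta$, while $SW^*\ge1-\eps-\delta$. A sufficiently small $\delta$ proves the claim.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
The guarantees that Li and Duan state for side-payments fail for their rule. They hold for a simpler one whenever $c_{\max}\le U(1)/(4k)$. The proof needs only a greedy target flow with one bundle on every path, and a balanced payment that makes this flow the unique equilibrium. Their guarantee for information restriction cannot hold for all preferences. The same target gives $PoA\ge\frac12$ without money when every zero-cost path is valued by some type and $\eps\le\sigma^2/(128k^3)$. We have not tried to optimize this last threshold.

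\end{document}
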